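# A slip-based microgrid primary control with an inertia-independent condition for almost global convergence to a periodic orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-forming inverters are expected to supply virtual inertia, but large inertia can destroy the global stability of a microgrid. In this paper, we propose a communication-free primary control in which a virtual flywheel is coupled to a self-excited voltage reference through its slip. The electrical part of the microgrid may be any stable, balanced linear system, which covers inner loops, filters, impedance loads, and dynamic lossy lines. We prove that, if one frequency-domain inequality holds at a possibly non-nominal steady state, then the voltages and currents converge to its periodic orbit from almost every initial state, for every choice of the inertia constants. Small nonlinear load components are allowed. For equal per-unit gains and a sufficiently well-connected network, the inequality follows from a scalar condition that does not involve the number of inverters and also gives the existence and uniqueness of the orbit. In a three-inverter family, the inequality is asymptotically necessary even for local stability at all inertias. A two-inverter counterexample shows that the inertia-independent global convergence claimed earlier for the ordinary swing equation does not hold.

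## 1 Introduction

An islanded microgrid has no external frequency reference. Its distributed energy resources (DERs) share the load through droop, so the steady state is a circular limit cycle whose frequency depends on the load. The primary control has to reach this orbit after large disturbances. It is also asked to emulate inertia, in an amount set by the operator's requirements on the rate of change of frequency. One would like to certify stability once and then choose the inertias freely.

This objective was put forward by Jiang, Lagoa, Huang, and Li [1] for the full electromagnetic model. Their control feeds the angle of a swing equation to a linear voltage loop. Their main proposition states that shifted passivity [19] of the electrical part makes a unique circular limit cycle globally attractive, whatever the inertias. Section 6.3 gives a counterexample to this statement. The later work [2] obtains local orbital stability by means of an additional consensus-like rotor-angle feedback.

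The other global results have the following limitations.

1. Results with inertia concern lossless networks with static lines [3] or one machine on an infinite bus [4]. Lossy multi-machine systems have no general energy function [5], and they can have asynchronous attractors [6].
2. Dispatchable virtual oscillator control (dVOC) is almost globally stable [7], also with line and inner-loop dynamics [8, 9]. These results assume a nominal steady state and a uniform $R/X$ ratio, and the control has no inertia.
3. Non-nominal steady states of dVOC are studied in [10, 11]. The almost global theorem of [10] is for static lines and specially matched voltage set points, again without inertia.

In this paper, we attach a virtual flywheel to an oscillator of dVOC type. The flywheel is driven by its slip against the voltage, and the coupling is released at zero voltage. Slip-based inertia is known from induction machine emulation [12, 13], and inertia has been added to virtual oscillators before, for example in [14]. To the best of our knowledge, no inertia-independent almost global result has been established for a lossy multi-inverter microgrid.

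The analysis takes from [1] the idea of comparing a solution with a rotated and shrunken copy of the steady state. We choose the rotation and shrinking together as one complex linear functional of the state, for which Hölder's inequality gives a global sign condition. The rest of the argument is in the tradition of Popov and Zames–Falb multipliers [15, 16, 17]. Our Popov term is a form of the oscillation energy flow of [18]. The contributions are as follows.

- A frequency-domain inequality that contains no inertia constant is shown to imply almost global convergence, for a stable linear electrical subsystem (Proposition 1) and with small nonlinear load components (Proposition 2).
- For equal per-unit gains, the inequality is reduced to a scalar condition on the network connectivity and the frequency sensitivity of the admittance. The steady state need not be known (Proposition 3).
- Examples show that the resulting restriction on the droop gain is sharp and that the restriction on the flywheel coupling is asymptotically sharp.

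Section 2 collects two lemmas, and Section 3 gives the model. The stability proof is in Section 4, and the choice of gains is in Section 5. Sections 6 and 7 contain the examples and the conclusion.

**Notation.** The imaginary unit is $j$, a star denotes the conjugate or adjoint, and a bar marks a steady-state value. The $g$ DERs have ratings $w_k>0$ with $\sum_kw_k=1$. On $\mathbb C^g$ we use
$$(a,b)=\sum_kw_ka_k^*b_k,\qquad \langle a,b\rangle=\Re(a,b),$$
with the corresponding norms $\|\cdot\|$ and adjoints. The vector of ones is $\mathbf 1$, and $\Pi$ is the orthogonal projector onto $\mathbf 1^\perp$.

## 2 Preliminaries

### 2.1 Dissipation in the frequency domain

The following is a version of Popov's truncation argument.

**Lemma 1.** *Let $\dot x=Ax+Bu$, $r=Cx+Fu-D\dot u$, with $A$ Hurwitz, and let $M(s)$ be the transfer matrix from $u$ to $r$. Suppose that a matrix $\Lambda$ and numbers $c,\mu_1,\mu_2\ge0$ satisfy*
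$$\langle(j\nu+c\Lambda)a,M(j\nu)a\rangle+\mu_1\nu^2\|a\|^2+\mu_2\|\Lambda a\|^2\le0$$
*for all $\nu\in\mathbb R$ and $a\in\mathbb C^g$. Then every solution with bounded $u\in C^1[0,\infty)$ satisfies*
$$\sup_{T>0}\int_0^T\big(\langle\dot u+c\Lambda u,r\rangle+\mu_1\|\dot u\|^2+\mu_2\|\Lambda u\|^2\big)\,dt<\infty .$$

*Proof.* Let $u_T$ be the continuous function that equals $u$ on $[0,T]$, is affine on $[-1,0]$ and $[T,T+1]$, and vanishes elsewhere. Let $r_T$ be the response to $u_T$ from rest. By Plancherel's theorem, the integrand formed with $(u_T,r_T)$ has a nonpositive integral over $\mathbb R$. This integrand vanishes outside $[-1,T+1]$. On the two ramps it is bounded uniformly in $T$, because $u$ is bounded and $A$ is Hurwitz.

On $[0,T]$ we have $r-r_T=Ce^{At}x_0$, with $x_0$ independent of $T$. The product of this term with $\Lambda u$ is integrable. Its product with $\dot u$ has a bounded integral, by integration by parts. ∎

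### 2.2 Unstable equilibria

**Lemma 2.** *For a $C^1$ vector field on a manifold, consider the equilibria whose Jacobian has an eigenvalue with positive real part. The initial states whose solution converges to one of these equilibria form a null set.*

*Proof.* By the center-stable manifold theorem [20, Theorem III.7], each such equilibrium has a neighborhood in which the points that never leave lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such equilibria. The initial states in question lie in the preimages of the corresponding discs under the flow at integer times, and these preimages are null sets. ∎

## 3 Model of the microgrid with the proposed control

### 3.1 Electrical subsystem

The microgrid is balanced, and three-phase quantities are complex variables in the stationary frame. DER $k$ produces a voltage reference $u_k$ and measures a current $i_k$, in per unit of its own rating.

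**Assumption 1.** The electrical subsystem is
$$\dot x=Ax+Bu,\qquad i=Cx+Fu, \tag{1}$$
with complex matrices and $A$ Hurwitz.

We write $G(s)=C(sI-A)^{-1}B+F$. The state $x$ collects the inner loops, filters, lines, shunt capacitors, and impedance loads. The electrical model of [1] with linear loads has the form (1), with $F=0$ and with $u_k$ in place of $V_{\mathsf{nom}}e^{j\theta_k}$.

### 3.2 DER control

The controller of DER $k$ has the states $u_k\in\mathbb C$ and $\omega_k\in\mathbb R$, the flywheel speed. With the slip $z_k=\dot u_k-j\omega_ku_k$, it is given by
$$D_k(\dot u_k-j\omega_{\mathsf{nom}}u_k)+\kappa_kz_k=\varsigma_ku_k-\beta_k|u_k|^{p-2}u_k-e^{j\varphi_k}i_k, \tag{2a}$$
$$J_k\dot\omega_k=\kappa_k\Im\{u_k^*z_k\}. \tag{2b}$$
Here $D_k,J_k,\beta_k>0$, the set point $\varsigma_k$ is complex, $\varphi_k$ is a fixed angle, and $p>2$ is common to all DERs.

**Assumption 2.** The coupling $\kappa_k$ is a $C^1$ function of $|u_k|^2$. It vanishes at $u_k=0$ and satisfies $0<\kappa_k\le\kappa_{\max}$ elsewhere.

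For instance, $\kappa_k$ may equal $\kappa_{\max}$ above half the nominal voltage. Since $D_k+\kappa_k>0$, equations (1) and (2) define a $C^1$ vector field. With $\kappa_k\equiv0$ and $p=4$, equation (2a) would be dVOC.

To interpret (2), take $\varphi_k=\pi/2$ and $\varsigma_k=\alpha_k+jP_{\mathsf{nom},k}$. Put $u_k=V_ke^{j\theta_k}$ and $u_ki_k^*=P_k+jQ_k$. Then
$$\begin{aligned}
J_k\dot\omega_k&=V_k^2\big[P_{\mathsf{nom},k}-D_k(\dot\theta_k-\omega_{\mathsf{nom}})\big]-P_k=\kappa_kV_k^2(\dot\theta_k-\omega_k),\\
(D_k+\kappa_k)\dot V_k/V_k&=\alpha_k-\beta_kV_k^{p-2}-Q_k/V_k^2 .
\end{aligned}$$
At $V_k=1$, the transfer function from power imbalance to frequency is
$$\Big(D_k+\frac{J_ks}{1+J_ks/\kappa_k}\Big)^{-1}. \tag{3}$$
It tends to that of the swing equation as $\kappa_k\to\infty$. For finite $\kappa_k$, the fraction $D_k/(D_k+\kappa_k)$ of the final frequency deviation appears at once, and the rest is delayed by the inertia.

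### 3.3 Circular limit cycles

Let $D=\operatorname{diag}(D_k)$, $\kappa=\operatorname{diag}(\kappa_k)$, and $\Theta=\operatorname{diag}(e^{j\varphi_k})$. Define
$$n(u)=\operatorname{col}(\beta_k|u_k|^{p-2}u_k),\qquad M(s)=\operatorname{diag}(\varsigma_k)-(s-j\omega_{\mathsf{nom}})D-\Theta G(s).$$
A *steady state* is a pair $\bar u\ne0$, $\bar\omega\in\mathbb R$ such that
$$M_0\bar u=\bar n,\qquad\text{where } M_0=M(j\bar\omega),\quad \bar n=n(\bar u). \tag{4}$$
It gives the solution $u=e^{j\bar\omega t}\bar u$, $\omega_k=\bar\omega$. The electrical orbit of this solution is
$$\Gamma=\{e^{j\tau}(\bar x,\bar u):\tau\in\mathbb R\},\qquad \bar x=(j\bar\omega I-A)^{-1}B\bar u .$$
Equation (4) involves neither $J_k$ nor $\kappa_k$.

Fix a steady state and pass to the frame rotating at $\bar\omega$, keeping the names of the variables. With $\tilde A=A-j\bar\omega I$ and $\delta_k=\omega_k-\bar\omega$, the system becomes
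$$\begin{gathered}
\dot x=\tilde Ax+Bu,\qquad r=n(u)+\kappa z,\\
J_k\dot\delta_k=\kappa_k\Im\{u_k^*z_k\},\qquad z_k=\dot u_k-j\delta_ku_k,
\end{gathered} \tag{5}$$
where
$$r=\big[\operatorname{diag}(\varsigma_k)-j(\bar\omega-\omega_{\mathsf{nom}})D\big]u-D\dot u-\Theta i .$$
The transfer matrix from $u$ to $r$ is $M(j\bar\omega+s)$.

## 4 Energy balance equations

### 4.1 Shifting by a complex multiple of the steady state

Define
$$m=\frac{(\bar n,u)}{(\bar n,\bar u)},\qquad d=\Lambda u:=u-m\bar u . \tag{6}$$
The map $\Lambda$ is a complex linear projector, with $\Lambda\bar u=0$ and $(\bar n,\Lambda u)=0$. The argument of $m$ shifts the phase of the steady state, and its modulus scales the amplitude. Let $n'$ denote the real-linear derivative of $n$ at $\bar u$.

**Lemma 3.** *For all $u,a\in\mathbb C^g$, we have $\langle\Lambda u,n(u)\rangle\ge0$ and $\langle\Lambda a,n'a\rangle\ge0$.*

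*Proof.* Put $\|u\|_p^p=\sum_kw_k\beta_k|u_k|^p=(u,n(u))$. Hölder's inequality gives
$$|m|\le\frac{\|u\|_p}{\|\bar u\|_p},\qquad |(\bar u,n(u))|\le\|\bar u\|_p\|u\|_p^{p-1}.$$
Hence $\langle m\bar u,n(u)\rangle\le\langle u,n(u)\rangle$, which is the first inequality. At $u=\bar u+ta$, its left side is $t^2\langle\Lambda a,n'a\rangle+o(t^2)$, because $\langle\Lambda a,\bar n\rangle=0$. This gives the second. ∎

When $p=4$ and $\bar n$ is parallel to $\bar u$, the projector is orthogonal, and Lemma 3 is the inequality used in [8, 10]. The oblique projector removes the need for matched set points.

### 4.2 Overall energy balance

Consider the storage function
$$W=\sum_kw_k\Big(\frac{\beta_k}{p}|u_k|^p+\frac{J_k}{2}\delta_k^2\Big).$$
We have $\delta_k\Im\{u_k^*z_k\}=\Re\{(j\delta_ku_k)^*z_k\}$ and $j\delta_ku_k=\dot u_k-z_k$. Hence (5) gives
$$\dot W=\langle\dot u,n(u)\rangle+\langle\dot u-z,\kappa z\rangle=\langle\dot u,r\rangle-\langle z,\kappa z\rangle .$$
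By Lemma 3, $\langle d,r-\kappa z\rangle\ge0$. Add $c>0$ times this inequality and complete the square. With $\zeta=\kappa^{1/2}(z+cd/2)$, we obtain
$$\dot W+\|\zeta\|^2\le\langle\dot u+cd,r\rangle+\frac{c^2\kappa_{\max}}4\|d\|^2 . \tag{7}$$
The right side is a quadratic form in the signals of a linear system, and it does not contain the inertias. This leads to the following condition.

**Condition 1.** There are $c,\mu>0$ such that, for all $\nu\in\mathbb R$ and $a\in\mathbb C^g$,
$$\langle(j\nu+c\Lambda)a,\,M(j\bar\omega+j\nu)a\rangle+\frac{c^2\kappa_{\max}}4\|\Lambda a\|^2\le-\mu\big(\nu^2\|a\|^2+\|\Lambda a\|^2\big). \tag{8}$$

This is a $g\times g$ Hermitian matrix inequality in one real variable, and it is convex in $(c,\mu)$. It forces the steady state to be nondegenerate, in the following sense.

**Lemma 4.** *Let Condition 1 hold, and let $M_1=\frac{d}{d\omega}M(j\omega)|_{\omega=\bar\omega}$. If $M_0a+tM_1\bar u=n'a$ for some $a\in\mathbb C^g$ and $t\in\mathbb R$, then $t=0$ and $a\in j\mathbb R\bar u$.*

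*Proof.* Apply (8) to the vector $a+t\bar u/\nu$ and let $\nu\to0$. The two factors of the inner product are
$$j\nu a+jt\bar u+c\Lambda a\qquad\text{and}\qquad t\bar n/\nu+n'a+O(\nu).$$
Since $\langle j\bar u,\bar n\rangle=\langle\Lambda a,\bar n\rangle=0$, the inner product tends to
$$t\big(\langle ja,\bar n\rangle+\langle j\bar u,n'a\rangle\big)+c\langle\Lambda a,n'a\rangle .$$
The bracket vanishes, being a derivative of the identity $\langle ju,n(u)\rangle=0$. By Lemma 3, the limit of the left side of (8) is therefore nonnegative. The right side tends to $-\mu(t^2\|\bar u\|^2+\|\Lambda a\|^2)$. Thus $t=0$ and $a=m\bar u$ for some $m\in\mathbb C$. The equation now reads $m\bar n=(m+(p-2)\Re m)\bar n$, so $\Re m=0$. ∎

### 4.3 Main result

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let Condition 1 hold at some steady state. Then the following statements are true for all $J_1,\dots,J_g>0$.*

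*(i) Every solution of (1), (2) is bounded, and $(x,u)$ converges either to $0$ or to $\Gamma$. In the second case, $\omega_k\to\bar\omega$ for every $k$ with $\bar u_k\ne0$.*

*(ii) The first case occurs only for a null set of initial states.*

*(iii) If all $\bar u_k\neq0$, then $\Gamma\times\{\bar\omega\mathbf 1\}$ is locally exponentially stable.*

*In particular, the steady state is unique up to phase.*

*Proof.* **Step 1: Boundedness of $u$ and $x$.** Since $A$ is Hurwitz, each solution satisfies
$$|i_k(t)|\le C_0+C_1\max_{s\le t}\max_l|u_l(s)|$$
for some constants $C_0,C_1$. Suppose that $\max_l|u_l|$ reaches a level $\varrho$ above its initial value for the first time, and that $|u_k|=\varrho$ at that time. Then (2a) gives
$$(D_k+\kappa_k)\Re\{u_k^*\dot u_k\}\le|\varsigma_k|\varrho^2+\varrho(C_0+C_1\varrho)-\beta_k\varrho^p .$$
The right side is negative for large $\varrho$, so a large level is never reached. Hence $u$ and $x$ are bounded. After eliminating $\dot u_k$, equation (2b) is affine in $\omega_k$ with bounded coefficients, so the solution exists for all $t\ge0$.

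**Step 2: Limit sets.** Integrate (7), and apply Lemma 1 with $\mu_1=\mu$ and $\mu_2=\mu+c^2\kappa_{\max}/4$. This gives
$$\sup_{T>0}\Big\{W(T)+\int_0^T\big(\mu\|\dot u\|^2+\mu\|d\|^2+\|\zeta\|^2\big)\,dt\Big\}<\infty . \tag{9}$$
Thus $\delta$ is bounded as well. The integrand is a continuous function of the state, so it tends to zero by Barbalat's lemma.

On the positive limit set, which is compact and invariant, we therefore have $\dot u=0$, $u=m\bar u$, and $\kappa z=0$. Since $\tilde A$ is Hurwitz, it follows that $x=m\bar x$ and $r=m\bar n$ there. The equation $r=n(u)$ becomes $m=|m|^{p-2}m$. The limit set is connected, so either $m=0$ throughout or $|m|=1$ throughout. In the second case, $\kappa_kz_k=0$ gives $\delta_k=0$ whenever $\bar u_k\ne0$. This proves (i) and the uniqueness claim.

**Step 3: Instability at zero voltage.** Let $y=(x,u)$. We have $\kappa_k=O(|u_k|^2)$ and $n(u)=o(\|u\|)$. Hence, for bounded $\delta$,
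$$\dot y=A_0y+o(|y|),$$
where $A_0$ is the matrix of the linear system defined by $r=0$. Its eigenvalues in the closed right half-plane are the zeros of $\det M(j\bar\omega+s)$ there.

There are no such zeros on the imaginary axis. Indeed, if $M(j\bar\omega+j\nu)a=0$ with $a\ne0$, then (8) gives $\nu=0$ and $a=m\bar u$. This contradicts $M_0\bar u=\bar n\ne0$.

Suppose that there are none in the open right half-plane either. Then
$$f(s)=\big(\bar n,\,M(j\bar\omega+s)^{-1}\bar n\big)$$
is a stable, strictly proper rational function with $f(0)=(\bar n,\bar u)>0$. Applying (8) to $a=M(j\bar\omega+j\nu)^{-1}\bar n$ gives $\nu\,\Im f(j\nu)\ge0$. The function
$$\frac1s\Big(f(s)-\frac{f(0)}{1+s}\Big)$$
is analytic in the closed right half-plane and is $O(|s|^{-2})$ at infinity, so its integral over the imaginary axis is zero. But its real part at $s=j\nu$ is
$$\frac{\Im f(j\nu)}{\nu}+\frac{f(0)}{1+\nu^2}>0 .$$
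This contradiction shows that $A_0$ has an eigenvalue with positive real part.

Now consider a solution with $y\to0$. Since $A_0$ has no imaginary eigenvalue, there is a Hermitian $Q$, possibly indefinite, with $A_0^*Q+QA_0\preceq-2I$. Eventually $\frac{d}{dt}y^*Qy\le-|y|^2$, so $y$ is square integrable. As $\dot\delta=O(|y|^2)$, the solution converges to an equilibrium $(0,0,\delta_\infty)$. The Jacobian there is $\operatorname{diag}(A_0,0)$. Lemma 2 proves (ii).

**Step 4: Exponential stability.** Assume that all $\bar u_k\ne0$. The phase rotations act freely on the invariant set $\{y\ne0\}$, and in the quotient the orbit is an equilibrium. By (i) and (ii), it attracts almost every point. By Lemma 2, it has no eigenvalue with positive real part. It remains to exclude eigenvalues on the imaginary axis.

Write $(\xi,a,\delta)$ for the variation of $(x,u,\delta)$ at $(\bar x,\bar u,0)$. Since the slip vanishes at the steady state, the linearization of (5) is
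$$\begin{gathered}
\dot\xi=\tilde A\xi+Ba,\qquad r=n'a+\bar\kappa z,\\
J_k\dot\delta_k=\bar\kappa_k\Im\{\bar u_k^*z_k\},\qquad z_k=\dot a_k-j\delta_k\bar u_k,
\end{gathered}$$
where $r$ is formed from $(\xi,a)$ and $\bar\kappa_k>0$. The map $n'$ is symmetric and positive semidefinite, being the Hessian of a convex function. By the second inequality of Lemma 3, both (7) and (9) hold for bounded solutions of the linearization, with $a$ in place of $u$ and
$$W=\tfrac12\langle a,n'a\rangle+\tfrac12\sum_kw_kJ_k\delta_k^2 .$$

A nonzero imaginary eigenvalue would give a nonzero periodic solution with zero mean. For this solution, (9) gives $\dot a=0$ and $\zeta=0$. Hence $a=0$, then $z=0$ and $\delta=0$, and finally $\xi=0$, a contradiction.

A zero eigenvalue in the quotient would give a vector $(\xi,a,\delta)$, not tangent to the orbit, that the Jacobian maps to $t(j\bar x,j\bar u,0)$ for some real $t$. Then $z_k=j(t-\delta_k)\bar u_k$. The flywheel equation gives $\delta_k=t$ and $z=0$. Moreover, $\xi=-\tilde A^{-1}(Ba-jt\bar x)$, which yields $r=M_0a+tM_1\bar u$. By Lemma 4, $t=0$ and $a\in j\mathbb R\bar u$. The vector is thus tangent to the orbit, again a contradiction. ∎

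We make two comments. First, the inertias enter the energy balance only through the nonnegative storage $W$. They may be arbitrarily large and arbitrarily unequal, although they affect the rate of convergence. Second, the exceptional set in (ii) cannot be removed, because every state with $x=0$ and $u=0$ is an equilibrium. Releasing the coupling at zero voltage makes these equilibria unstable at all flywheel speeds.

### 4.4 Nonlinear loads

A nonlinear static load can be split into its admittance at the operating point, which we include in (1), and a remainder. The state equation becomes
$$\dot x=Ax+Bu+B_1\psi(C_1x). \tag{10}$$
Here $\psi$ is $C^1$ and satisfies $\psi(e^{j\tau}v)=e^{j\tau}\psi(v)$ and $\psi(0)=\psi(C_1\bar x)=0$. Let $\gamma$ be its global Lipschitz constant.

**Proposition 2.** *Under the hypotheses of Proposition 1, there is a $\gamma_0>0$, independent of the inertias, such that statements (i) and (ii) hold with (10) whenever $\gamma<\gamma_0$.*

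*Proof.* Constants $C_*$ below depend neither on the inertias nor on the solution. Terms $O(1)$ may depend on both, but not on $T$. We write $\|\cdot\|_T$ for the $L^2[0,T]$ norm. For small $\gamma$, system (10) has a finite gain from bounded $u$ to $x$, so Step 1 is unchanged.

In the rotating frame, put $\xi=x+\tilde A^{-1}Bu$ and $h=\|\dot u\|+\|d\|+\|\zeta\|+|\xi|$. Then
$$x-m\bar x=\xi-\tilde A^{-1}Bd,\qquad n(u)-m\bar n=M_0d-D\dot u-\Theta C\xi-\kappa z,$$
and both expressions are bounded in norm by $C_*h$. Choose $k$ with $\bar u_k\neq0$, and put $q=u_k/\bar u_k$. We obtain
$$|q-m|\le C_*h,\qquad \big||q|^{p-1}-|q|\big|\le C_*h .$$
For $t\ge0$, the distance from $t$ to $\{0,1\}$ is at most $C_*|t^{p-1}-t|$. Hence $|m|$ is within $C_*h$ of $\{0,1\}$. Since $\psi$ vanishes at $0$ and on the circle through $C_1\bar x$, it follows that $|\psi|\le C_*\gamma h$.

Let $E_T=\|\dot u\|_T+\|d\|_T+\|\zeta\|_T$. The equation $\dot\xi=\tilde A\xi+\tilde A^{-1}B\dot u+B_1\psi$ gives $\|\xi\|_T\le O(1)+C_*(E_T+\|\psi\|_T)$. For small $\gamma$, we conclude that
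$$\|\psi\|_T\le O(1)+C_*\gamma E_T .$$
The input $\psi$ adds to $r$ a term whose $L^2[0,T]$ norm is at most $C_*\|\psi\|_T$. Thus (7) and Lemma 1 give
$$W(T)+\tfrac13\min(\mu,1)E_T^2\le O(1)+C_*E_T\|\psi\|_T .$$
For small $\gamma$, it follows that $W(T)$, $E_T$, and $\|\psi\|_T$ are bounded. Hence $\psi$ vanishes on the limit set, and Step 2 applies.

Finally, $A_0$ changes by $O(\gamma)$ and does not depend on the inertias. For small $\gamma$, it still has an unstable eigenvalue and no imaginary one. The last paragraph of Step 3 then applies. ∎

## 5 Design of the DER control gains

In this section, all $D_k$ equal a scalar $D$, as required for sharing in proportion to the ratings. Let $K=\kappa_{\max}/D$, and let $\eta$ be a number such that
$$\|G'(j\omega)\|\le\eta D\quad\text{for all }\omega\in\mathbb R. \tag{11}$$
The electrical dynamics will enter the design only through $\eta$.

### 5.1 A bound from passivity

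**Lemma 5.** *Suppose that (1) has a positive definite Hermitian storage function $H$ with*
$$\dot H\le-2\sigma H+\langle u,i\rangle-R\|i\|^2,\qquad \sigma,R>0. \tag{12}$$
*Then (11) holds with $\eta=1/(4R\sigma D)$.*

*Proof.* Evaluate (12) on the exponential solution with $u=ae^{st}$ and $\Re s>-\sigma$. This gives $\langle a,G(s)a\rangle\ge R\|G(s)a\|^2$, that is, $\|2RG(s)-I\|\le1$. For unit vectors $a,b$, apply the Schwarz–Pick lemma on this half-plane to $(b,(2RG(s)-I)a)$. Its derivative at $s=j\omega$ has modulus at most $1/(2\sigma)$. ∎

Inequality (12) can be checked edge by edge. It holds for the stored energy when each DER acts as the source $u_k$ behind a static impedance of resistance $R$, and the network is a passive circuit in which every inductor and capacitor has $R_{\mathtt e}/L_{\mathtt e}\ge\sigma$ or $G_{\mathtt e}/C_{\mathtt e}\ge\sigma$, respectively.

### 5.2 A test at a known steady state

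**Lemma 6.** *Let $\eta<1$. Suppose that a steady state and numbers $\lambda>0$, $\ell\ge0$, $\chi\in[0,\pi/2)$ satisfy the following.*

*(a) $\langle d,M_0d\rangle\le-\lambda\|d\|^2$ whenever $(\bar n,d)=0$.*

*(b) The eigenvalues of $M_{\mathrm I}=(M_0-M_0^*)/(2j)$ lie in an interval of length $2\ell$.*

*(c) $(\bar n,\bar u)\ge\|\bar n\|\|\bar u\|\cos\chi$.*

*Then Condition 1 holds if, with $\rho=\eta+\tan\chi$,*
$$(1-\eta)\lambda>\ell\Big(\rho+\sqrt{\rho^2+(1-\eta)K}\Big). \tag{13}$$

*Proof.* Write $a=m\bar u+d$ as in (6), and put $v=j\nu a$. By (11),
$$M(j\bar\omega+j\nu)a=M_0a-Dv+DEv\qquad\text{with }\|E\|\le\eta .$$
We use three estimates.

First, $M_0a=m\bar n+M_0d$, so (a) gives $\langle d,M_0a\rangle\le-\lambda\|d\|^2$.

Second, let $\vartheta$ be the angle between the complex lines through $a$ and $\bar u$. The difference of their orthogonal projectors has nonzero eigenvalues $\pm\sin\vartheta$, and $(\bar u,M_{\mathrm I}\bar u)=0$. Hence (b) gives $|(a,M_{\mathrm I}a)|\le2\ell\|a\|^2\sin\vartheta$. Since $\|a\|\sin\vartheta\le\|d\|$, we get
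$$\langle v,M_0a\rangle=\nu(a,M_{\mathrm I}a)\le2\ell\|v\|\|d\| .$$

Third, (c) gives $|(d,\bar u)|\le\|d\|\|\bar u\|\sin\chi$ and $|m|\|\bar u\|\le\|a\|/\cos\chi$. Therefore
$$|\langle d,v\rangle|=|\langle d,j\nu m\bar u\rangle|\le\|v\|\|d\|\tan\chi .$$

The left side of (8) is thus at most
$$-D(1-\eta)\|v\|^2+(2\ell+cD\rho)\|v\|\|d\|-\Big(c\lambda-\frac{c^2\kappa_{\max}}4\Big)\|d\|^2 .$$
With $t=cD$, this form is negative definite if
$$\big(\rho^2+(1-\eta)K\big)t+4\ell^2/t+4\ell\rho<4(1-\eta)\lambda .$$
Taking the infimum over $t>0$ gives (13). ∎

### 5.3 A test that does not require the steady state

We now compare the phasor model at the nominal frequency with a graph Laplacian
$$(La)_k=\frac1{w_k}\sum_lb_{kl}(a_k-a_l),\qquad b_{kl}=b_{lk}\ge0 .$$
Write
$$M(j\omega_{\mathsf{nom}})=\alpha I-L+\Delta . \tag{14}$$
The number $\alpha$ is the voltage regulation gain. The matrix $\Delta$ collects the loads, the set points, and the part of the line admittances that the rotation $\Theta$ does not match.

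**Proposition 3.** *Let Assumptions 1 and 2 hold, with $D_k=D$ and $\beta_k=\beta$ for all $k$. Suppose that $\alpha>0$ and $\eta,\varepsilon\in[0,1)$ satisfy (11) and*
$$L\succeq2\alpha\Pi,\qquad\|\Delta\|\le(1-\eta)\alpha\varepsilon .$$
*With $\rho=\eta+\varepsilon/\sqrt{1-\varepsilon^2}$, suppose also that*
$$(1-\eta)(1-\varepsilon-8\varepsilon^2)>\varepsilon\Big(\rho+\sqrt{\rho^2+(1-\eta)K}\Big). \tag{15}$$
*Then a steady state exists and satisfies Condition 1, so Proposition 1 applies for all inertias and all $p>2$. Moreover,*
$$D|\bar\omega-\omega_{\mathsf{nom}}|\le\alpha\varepsilon,\qquad\|\Pi\bar u\|\le\varepsilon\|\bar u\|,\qquad\|\bar n-\alpha\bar u\|\le\alpha\varepsilon\|\bar u\| . \tag{16}$$

*Proof.* **Bounds.** Consider any steady state, and put $\Omega=D(\bar\omega-\omega_{\mathsf{nom}})$. Then
$$M_0=\alpha I-L+\Delta_1-j\Omega I,\qquad\|\Delta_1\|\le\|\Delta\|+\eta|\Omega| .$$
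Since $(\bar u,\bar n)$ is real, $\Omega\|\bar u\|^2=\Im(\bar u,\Delta_1\bar u)$. It follows that $|\Omega|\le\|\Delta_1\|\le\alpha\varepsilon$. The vector $q=(\Delta_1-j\Omega I)\bar u$ satisfies
$$\|q\|^2=\|\Delta_1\bar u\|^2-\Omega^2\|\bar u\|^2\le\alpha^2\varepsilon^2\|\bar u\|^2 .$$
The map $v\mapsto\beta|v|^{p-2}v$ is monotone, so
$$\langle L\bar u,\bar n\rangle=\sum_{k<l}b_{kl}\,\Re\{(\bar u_k-\bar u_l)^*(\bar n_k-\bar n_l)\}\ge0 .$$
Substitute $\bar n=\alpha\bar u-L\bar u+q$ and use $2\alpha L\preceq L^2$. This gives $\|L\bar u\|^2\le2\langle L\bar u,q\rangle$. Hence $\|q-L\bar u\|\le\|q\|$ and $2\alpha\|\Pi\bar u\|\le\|L\bar u\|\le2\|q\|$, which proves (16).

**Condition 1.** By (16), the sine of the angle between the lines through $\bar n$ and $\bar u$ is at most $\varepsilon$, and the same holds for $\bar u$ and $\mathbf 1$. This sine is the distance between the orthogonal projectors, so it is at most $2\varepsilon$ for $\bar n$ and $\mathbf 1$. If $(\bar n,d)=0$, we therefore have $|(\mathbf 1,d)|\le2\varepsilon\|d\|$, and
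$$\langle d,M_0d\rangle\le\alpha\big(2|(\mathbf 1,d)|^2-\|d\|^2\big)+\alpha\varepsilon\|d\|^2\le-\alpha(1-\varepsilon-8\varepsilon^2)\|d\|^2 .$$
Lemma 6 applies with $\lambda=\alpha(1-\varepsilon-8\varepsilon^2)$, $\ell=\alpha\varepsilon$, and $\sin\chi=\varepsilon$. Thus every steady state satisfies Condition 1.

**Existence.** For $\tau\in[0,1]$, replace $M(s)$ by
$$\tau M(s)+(1-\tau)\big[\alpha I-L-D(s-j\omega_{\mathsf{nom}})I\big].$$
All hypotheses remain valid. Consider the set of $\tau$ for which a steady state exists. It contains $0$, with $\bar u=(\alpha/\beta)^{1/(p-2)}\mathbf 1$ and $\bar\omega=\omega_{\mathsf{nom}}$.

This set is closed. Indeed, (16) bounds $\bar\omega$ and gives $(1-\varepsilon)\alpha\le\|\bar n\|/\|\bar u\|\le(1+\varepsilon)\alpha$. As $\|n(u)\|$ is comparable to $\|u\|^{p-1}$, this confines $\|\bar u\|$ to a compact subset of $(0,\infty)$.

The set is also open in $[0,1]$. By Lemma 4, the derivative of $(u,\omega)\mapsto M(j\omega)u-n(u)$ at a steady state has a one-dimensional kernel. It maps $\mathbb R^{2g+1}$ to $\mathbb R^{2g}$, so it is onto, and the implicit function theorem applies. Hence the set contains $\tau=1$. ∎

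**Remark 1.** Inequality (15) holds for $\eta=1/4$, $\varepsilon=2/15$, and $K=15$. Let $\lambda_2(L)$ be the algebraic connectivity. Under (12), the following rule is therefore sufficient for any number of DERs and any inertias:
$$10\|\Delta\|\le\alpha\le\tfrac12\lambda_2(L),\qquad D\ge\frac1{R\sigma},\qquad\kappa_{\max}\le15D .$$
With $\kappa_k=15D$, only $1/16$ of the step response of (3) bypasses the inertia. By (16), the DERs with $\bar u_k=0$ have total rating at most $\varepsilon^2$, so there are none if all $w_k>\varepsilon^2$.

**Remark 2.** At light load, no connected topology and no pattern of $R/X$ ratios is excluded. Let $Y$ be the Kron-reduced admittance matrix of an unloaded, connected network of lossy $R$–$L$ lines. Place each DER behind a virtual impedance $Z=|Z|e^{j\varphi}$ with $\Re Z>0$, and take $\varphi_k=\varphi$. The matrix $Y$ annihilates $\mathbf 1$ and is invertible on $\mathbf 1^\perp$, so
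$$\Theta G(j\omega_{\mathsf{nom}})=e^{j\varphi}Y(I+ZY)^{-1}=|Z|^{-1}\Pi+O(|Z|^{-2}).$$
Take $\varsigma_k=\alpha=1/(2|Z|)$ and $L=2\alpha\Pi$. For any given $K$, condition (15) holds once $|Z|$ and $D$ are large. It persists under sufficiently small loads and set point changes.

## 6 Examples

The first two examples test the sharpness of the conditions, and both use $\varphi_k=\pi/2$. The third concerns the control of [1].

### 6.1 The restriction on the droop gain

Take $g=1$, $\varsigma=\alpha+j/(2R)$ with $\alpha>0$, and the electrical subsystem
$$\dot x=(j\omega_{\mathsf{nom}}-2\sigma)x+u,\qquad 2Ri=u+j(u-2\sigma x).$$
Then (12) holds with equality for $H=\sigma|x|^2/(2R)$, and $\Delta=0$. Direct calculation gives
$$M(j\omega_{\mathsf{nom}}+j\nu)=\alpha+\frac{\nu^2}{2R(4\sigma^2+\nu^2)}+j\nu\Big(\frac{\sigma}{R(4\sigma^2+\nu^2)}-D\Big).$$
If $4R\sigma D>1$, Proposition 3 applies with $\varepsilon=0$. If $4R\sigma D<1$, the imaginary part has three zeros, and the real part is positive at each of them. There are then three circular limit cycles. The requirement $\eta<1$ and the constant in Lemma 5 are therefore sharp.

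### 6.2 The restriction on the flywheel coupling

Take three identical DERs, and let $\alpha,\lambda,\ell>0$. Let $S$ be a real antisymmetric $3\times3$ matrix with $S\mathbf 1=0$ and eigenvalues $0,\pm j$. Consider the static network
$$G=\ell(I+jS)-j(\alpha+\lambda)\Pi,$$
which is passive but not reciprocal. Choose $\varsigma_k=\alpha+j\ell$ and $\beta_k=\alpha$, and let $\kappa_k=\kappa_{\max}$ at $|u_k|=1$. Then $\bar u=\mathbf 1$, $\bar\omega=\omega_{\mathsf{nom}}$ is a steady state, with
$$\Lambda=\Pi,\qquad M_0=\alpha I-(\alpha+\lambda)\Pi+\ell S .$$

**Proposition 4.** *In this example, Condition 1 holds if $\ell<2\lambda/\sqrt K$. If $\ell>2(\alpha+\lambda)\sqrt{1+K}/K$, the orbit is linearly unstable for some common inertia $J$.*

*Proof.* Inequality (8) is diagonal in an orthonormal eigenbasis of $S$. On $\mathbf 1$, its left side is $-D\nu^2$. On the other two eigenvectors, with $c=2\lambda/\kappa_{\max}$, it is
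$$-D\nu^2\pm\ell\nu-\lambda^2/\kappa_{\max}.$$
This is at most $-\mu(1+\nu^2)$ for some $\mu>0$ when $\ell^2<4\lambda^2/K$.

Since $M_0$ is real, the linearized phase and amplitude equations decouple. The phase equations are
$$(D+\kappa_{\max})\dot\theta-\kappa_{\max}\delta=(M_0-\alpha I)\theta,\qquad J\dot\delta=\kappa_{\max}(\dot\theta-\delta).$$
Thus $s=\kappa_{\max}q/J$ is an eigenvalue if
$$\frac{D\kappa_{\max}}J\;q\;\frac{1+(1+K)q}{1+q}=-(\alpha+\lambda)+j\ell . \tag{17}$$
At $q=j/\sqrt{1+K}$, the argument of the left side is $\pi/2+\arctan\big(K/(2\sqrt{1+K})\big)$. By hypothesis, this exceeds the argument of the right side, which in turn exceeds $\pi/2$. On a ray with $\arg q$ slightly below $\pi/2$, the argument of the left side tends to $\arg q$ as $q\to0$. By continuity, the two arguments agree at some point of that ray. Choosing $J$ to match the moduli gives a root of (17) with $\Re s>0$. ∎

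The ratio of the two thresholds is $(1+\alpha/\lambda)\sqrt{1+1/K}$. It tends to one as $\alpha/\lambda\to0$ and $K\to\infty$. In this limit, the sufficient condition for almost global convergence at all inertias is necessary even for local stability at all inertias. The case $\lambda=\alpha$ shows that the order $K=O(\varepsilon^{-2})$ allowed by (15) cannot be improved.

### 6.3 The ordinary swing equation

After absorbing constants, the control of [1] for two DERs reads
$$u_k=e^{j\theta_k},\qquad\dot\theta_k=\omega_k,\qquad J\dot\omega_k=T_k-D\omega_k-\Re\{u_k^*i_k\}, \tag{18}$$
where $T_k$ is determined by the power set point.

**Proposition 5.** *Let Assumption 1 hold with $g=2$, $F=0$, and $G_{12}\not\equiv0$. For every sufficiently large $D$, there are $T_1,T_2$ with the following properties. System (1), (18) has exactly one circular limit cycle. For all sufficiently large $J$, the difference $\omega_1-\omega_2$ stays bounded away from zero for a nonempty open set of initial states.*

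*Proof.* The function $G_{12}(j\omega)^*$ is the restriction of a nonzero, strictly proper rational function whose poles lie in the right half-plane. It therefore differs from the stable function $G_{21}$. Choose $\omega_*\ne0$ with
$$b=G_{12}(j\omega_*)^*-G_{21}(j\omega_*)\ne0,$$
and put $T_{1,2}=D\omega_*\pm t$.

A circular limit cycle with frequency $\omega$ and angle $\vartheta=\theta_1-\theta_2$ is a solution of
$$2D(\omega-\omega_*)+P_1+P_2=0,\qquad P_1-P_2=2t,$$
where $P_1=\Re\{G_{11}+G_{12}e^{-j\vartheta}\}$ and $P_2=\Re\{G_{22}+G_{21}e^{j\vartheta}\}$ are evaluated at $j\omega$. The function $G(j\omega)$ and its derivatives are bounded. For large $D$, the first equation therefore has a unique solution $\omega(\vartheta)$, which tends to $\omega_*$ in $C^2$ as $D\to\infty$. Along it, $P_1-P_2$ tends in $C^2$ to
$$\Re\{G_{11}(j\omega_*)-G_{22}(j\omega_*)\}+\Re\{be^{j\vartheta}\}.$$
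Hence $P_1-P_2$ has a unique maximizer. Setting $2t$ equal to the maximum leaves exactly one circular limit cycle.

Next, put $h_k(\omega)=D\omega-T_k+\Re G_{kk}(j\omega)$. For large $D$, we have $h_k'\ge D/2$, so $h_k$ has a unique zero $\omega_k^0$. Moreover, $D(\omega_1^0-\omega_2^0)\to|b|$ as $D\to\infty$. Fix a large $D$, and put $\varrho=(\omega_1^0-\omega_2^0)/4>0$.

Let $B_l$ be the $l$th column of $B$, and define
$$\xi=x-\sum_l(j\omega_lI-A)^{-1}B_lu_l .$$
Then $\dot\xi=A\xi+O(|\dot\omega|)$. Start with $|\omega_k-\omega_k^0|<\varrho/2$ and $|\xi|<1/J$. As long as $|\omega_k-\omega_k^0|\le\varrho$ and $|\xi|\le1$, we have $\dot\omega=O(1/J)$ and hence $\xi=O(1/J)$, uniformly in time. For $l\ne k$, it follows that
$$J\dot\omega_k=-h_k(\omega_k)-\Re\{G_{kl}(j\omega_l)u_k^*u_l\}+O(1/J).$$
The corrected speed
$$\tilde\omega_k=\omega_k+\frac1J\,\Re\frac{G_{kl}(j\omega_l)u_k^*u_l}{j(\omega_l-\omega_k)}$$
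differs from $\omega_k$ by $O(1/J)$ and satisfies $J\dot{\tilde\omega}_k=-h_k(\tilde\omega_k)+O(1/J)$. For large $J$, the deviation $|\tilde\omega_k-\omega_k^0|$ cannot reach $3\varrho/4$. The assumed bounds therefore hold for all time, and $\omega_1-\omega_2\ge2\varrho$. ∎

Asynchronous solutions at large inertia are a familiar phenomenon [6]. Here they coexist with a unique circular limit cycle. The matrix inequality of [1] involves none of $J$, $D$, and $T_k$, so it can be satisfied in this example. Shifted passivity and uniqueness of the limit cycle thus do not imply global attractivity, contrary to the main proposition of [1].

## 7 Conclusion

We have given a primary control for which one frequency-domain inequality certifies almost global convergence of a lossy, dynamic microgrid for all inertia constants. The steady-state frequency need not be nominal. For equal per-unit gains, the certificate reduces to a scalar condition that is independent of the number of DERs and also yields the existence of the orbit. The control pays for this with a finite slip between the flywheel and the voltage, and Section 6.2 shows that the amount of slip required is of the right order.

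The scalar condition requires the network to be well connected relative to its loading. Current limits and large nonlinear loads are outside the analysis, and the transient performance of the control has not been evaluated numerically.
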